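# Long-Horizon Asymptotics and Critical Horizons for a Class of Fractional Optimal Control Problems Containing Norms

Claude

*Autonomous unpublished manuscript*

The optimal value is studied as a function of the horizon $T$ for autonomous fractional control problems with linear dynamics, zero end states, and integrands and constraints built from linear forms and norms. Controllability, Slater's condition, and positivity conditions on the two integrands are assumed. For semialgebraic norms, the excess of the optimal ratio over the best steady-state ratio is shown either to be $O(e^{-cT})$ or to be asymptotic to $\gamma T^{-\kappa}$, with $\gamma>0$ and $\kappa\ge1$ rational. A one-parameter finite-dimensional conic program decides the alternative and gives the exponent. For polyhedral norms and $n$ states, the exponents that occur are exactly $1,\dots,n$. For Euclidean norms, every rational $\kappa\ge1$ occurs with one state. For problems with smooth convex data whose tangent problem at rest meets these assumptions, the results describe the horizon at which remaining at rest ceases to be optimal.

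## 1. INTRODUCTION

This paper concerns the behavior, for large $T$, of the problem

$$(\mathrm P_T)\qquad \text{Minimize}\quad \frac{\int_0^T\Phi(x(t),u(t))\,dt}{\int_0^T\Psi(x(t),u(t))\,dt}$$

over the pairs with positive denominator that satisfy

$$x(0)=x(T)=0,\tag{1.1}$$
$$Dx=Ax+Bu,\tag{1.2}$$
$$H_i(x,u)\le0\quad\text{for all }i.\tag{1.3}$$

Here $D=d/dt$, the state $x(t)\in\mathbb R^n$, $n\ge1$, is continuous, and the control $u(t)\in\mathbb R^m$ is piecewise smooth. With $z=(x,u)$,

$$\Phi(z)=f(z)+\|Kx\|_K+\|Lu\|_L,\qquad \Psi(z)=g(z)-\|Mx\|_M-\|Nu\|_N,$$
$$H_i(z)=h_i(z)+\|P_ix\|_{P_i}+\|Q_iu\|_{Q_i}.$$

The matrices are constant and there are finitely many constraints. Until Section 7, the functions $f,g,h_i$ are linear forms. We denote the infimum of $(\mathrm P_T)$ by $\lambda(T)$. It is nonincreasing in $T$, since pairs can be extended by zero.

Zalmai [13] developed optimality conditions and duality models for problems of this form on a fixed interval, with smooth convex $f,-g,h_i$. His model suggests a question that appears not to have been raised. Condition (1.1) makes every trajectory an excursion from rest, and the norms charge for an excursion at first order. *How long must the horizon be before leaving rest improves the ratio?* Section 7 reduces this question to the function $\lambda(T)$ of a problem with linear $f,g,h_i$. For such data the zero pair has zero denominator, so we impose positivity of the denominator instead of assuming it as in [13].

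Put $\mathcal Z=\{z:H_i(z)\le0\text{ for all }i\}$. We assume throughout:

**(A1)** The pair $(A,B)$ is controllable.

**(A2)** On some horizon $T_0$, a pair $\tilde z$ satisfies (1.1), (1.2), and $\sup_tH_i(\tilde z(t))<0$ for every $i$.

**(A3)** $\Phi>0$ on $\mathcal Z\setminus\{0\}$, and $\Psi(z)>0$ for some $z\in\mathcal Z$ with $Ax+Bu=0$.

The best steady-state ratio

$$\lambda_\infty=\min\{\Phi(z)/\Psi(z):z\in\mathcal Z,\ Ax+Bu=0,\ \Psi(z)>0\}$$

is then positive and attained. Our subject is the gap $\delta(T)=\lambda(T)-\lambda_\infty$. The main result, Theorem 4.1, states that for semialgebraic norms either

$$\delta(T)=O(e^{-cT})\qquad\text{or}\qquad \lambda(T)=\lambda_\infty+(\gamma+o(1))\,T^{-\kappa},$$

with $c,\gamma>0$ and $\kappa\ge1$ rational. It requires no differentiability or strict convexity of the norms, and no uniqueness of the optimal steady direction.

Two lines of earlier work are closest. The first is turnpike theory, surveyed in [10]. Askovic, Trélat, and Zidani [1] obtain a two-term expansion of the value of dissipative problems, which amounts to a correction of order $1/T$ in the average cost. That theory rests on attraction to one optimal steady state. Here the optimal steady states fill rays issuing from the origin, and the term of order $1/T$ may vanish.

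The second line concerns extreme eigenvalues of Toeplitz and Wiener–Hopf operators. Kac, Murdock, and Szegő [7], Parter [8], and Widom [12] proved laws of the form $\gamma T^{-2k}$, where $2k$ is the order to which a symbol attains its extremum; see also [4]. Those are theorems about ratios of quadratic forms, which Fourier analysis diagonalizes. Theorem 4.1 is a counterpart for nonsmooth ratios with pointwise conic constraints, and a conic program takes over the role of the symbol. A qualitative precedent for such a test is the spectral criterion for controllability of convex processes of Aubin, Frankowska, and Olech [2].

Section 2 collects the tools. Section 3 introduces the conic program and compares its value with $\delta$ for arbitrary norms. Section 4 proves the main theorem. Sections 5 and 6 identify the possible exponents for polyhedral and Euclidean norms, and Section 6 also shows that semialgebraicity cannot simply be dropped. Section 7 treats critical horizons.

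## 2. PRELIMINARIES

The letters $C,c$ denote positive constants that depend on the data and may change from line to line. Pointwise conditions on piecewise smooth functions are imposed away from their break points.

We first put the problem in conic form, normalizing the denominator in the manner of Charnes and Cooper [5]. By (A3), there is $\Lambda>0$ with $|\Psi|\le\Lambda\Phi$ on $\mathcal Z$. Let $d=n+m+2$, write $w=(z,p,q)\in\mathbb R^d$, and set

$$\mathcal K=\{w:z\in\mathcal Z,\ \Phi(z)\le p,\ -\Lambda p\le q\le\Psi(z)\},\qquad Ew=x,\qquad Gw=Ax+Bu.$$

We regard $p,q$ as linear forms. The cone $\mathcal K$ is closed and convex, and $|w|\le Cp(w)$ on it. Write $w\preceq w'$ if $w'-w\in\mathcal K$. For $a\in\mathcal K$, let

$$I(a)=\{v:-a\preceq v\preceq a\}=\{v:|\xi(v)|\le\xi(a)\text{ for all }\xi\in\mathcal K^*\},$$

where $\mathcal K^*$ is the dual cone. This set is compact, convex, and symmetric, and $|v|\le Cp(a)$ on it.

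A *loop* on a compact interval is a piecewise smooth $w:\mathbb R\to\mathbb R^d$ that vanishes outside the interval, has $Ew$ continuous, and satisfies $D(Ew)=Gw$. Its integral lies in $\ker G$. It is *positive* if its values lie in $\mathcal K$. Approximating $\Phi(z(t))$ from above and $\Psi(z(t))$ from below by step functions shows that $\lambda(T)$ is the infimum of $p(\int w)$ over the positive loops on $[0,T]$ with $q(\int w)=1$.

Adjoin to $\tilde z$ a sufficiently negative constant $q$ and then a sufficiently large constant $p$. After scaling, this gives a loop $w^\circ$ on $[0,T_0]$ such that $\mathcal K$ contains the unit ball about $w^\circ(t)$ for $0<t<T_0$. In particular, $\ker G$ meets the interior of $\mathcal K$. The form $p-\lambda_\infty q$ is nonnegative on $\mathcal K\cap\ker G$. By the extension theorem for positive linear forms, it agrees on $\ker G$ with some $e\in\mathcal K^*$. Hence

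$$\delta(T)=\inf\Big\{e\Big(\int w\Big): w\text{ a positive loop on }[0,T],\ q\Big(\int w\Big)=1\Big\}\ge0.\tag{2.1}$$

**Lemma 2.1.** *Let $w$ be a loop on an interval of length $T\ge T_0$, with $\operatorname{dist}(w(t),\mathcal K)\le\eta$ for all $t$. There is a positive loop $w'$ on the same interval such that $w+w'$ is positive and $|\int w'|\le C\eta T$.*

**Proof.** Cover the interval by at most $2T/T_0$ subintervals of length $T_0$. Let $w'$ be $\eta$ times the sum of the corresponding translates of $w^\circ$. ∎

The next lemma uses the classical feedback solution of an infinite-horizon linear-quadratic problem. What matters is that its bounds do not depend on the coefficients.

**Lemma 2.2.** *Let $X$ be a finite-dimensional Hilbert space over $\mathbb F=\mathbb R$ or $\mathbb C$, and let $E',G':X\to\mathbb F^n$ be linear. Suppose that $Z(s)=\sum_{j\ge0}z_js^j$ solves $(sE'-G')Z=0$ and that $\|Z\|^2=\sum|z_j|^2<\infty$. For each integer $r\ge0$, there are a polynomial solution $\tilde Z$ of degree at most $r+n$ and a scalar polynomial $\pi$ of degree at most $n$ such that*

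$$\pi(0)=1,\qquad \tilde Z\equiv\pi Z\pmod{s^{r+1}},\qquad\|\tilde Z\|\le2^n\|Z\|.$$

*The moduli of the coefficients of $\pi$ have sum at most $2^n$.*

**Proof.** Let $Y$ be the space of $x\in\mathbb F^n$ for which some square-summable sequence $(v_j)_{j\ge1}$ satisfies $G'v_1=x$ and $G'v_{j+1}=E'v_j$. The sequence of least norm depends linearly on $x$. Write its first term as $\Gamma x$, and put $F=E'\Gamma:Y\to Y$.

The tail of the least-norm sequence for $x$ is the least-norm sequence for $Fx$. Thus $v_j=\Gamma F^{j-1}x$, and $F^jx=E'v_j\to0$. All eigenvalues of $F$ therefore have modulus less than one, so $\pi(s)=\det(\mathrm{Id}-sF)$ satisfies the coefficient bound.

Since $E'z_r\in Y$, the series

$$Z^\flat(s)=\sum_{j\le r}z_js^j+s^{r+1}\Gamma(\mathrm{Id}-sF)^{-1}E'z_r$$

is a solution with $\|Z^\flat\|\le\|Z\|$. By Cramer's rule, $\tilde Z=\pi Z^\flat$ is a polynomial of degree at most $r+n$. It has the stated properties. ∎

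We use two facts about a nonempty compact convex set $\mathcal C\subset\mathbb R^d$. If $\mathcal C=-\mathcal C$, there is a centered ellipsoid $\mathcal E$ in its span with $\mathcal C\subset\mathcal E\subset\sqrt d\,\mathcal C$ (John [6]). If $a$ is the centroid of $\mathcal C$ in its affine hull, then $a+(a-b)/d\in\mathcal C$ for every $b\in\mathcal C$ (Minkowski; see [9]).

We also use three facts from semialgebraic geometry [3, 11]. First-order definitions preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection. For large $S$, a semialgebraic function of $S$ is a convergent Puiseux series in $1/S$, and so it has a limit if it is bounded.

**Lemma 2.3.** *Let $\mathcal V$ be a finite-dimensional space of semialgebraic functions on a half-line, let $R\ge1$, and let $i\ge0$ be an integer. For all sufficiently large $S$, all $\varphi\in\mathcal V$, and all $\theta\in[1/R,R]$,*

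$$S^i|\varphi^{(i)}(\theta S)|\le C_{R,i}\sup_{S/2\le S'\le S}|\varphi(S')|.$$

**Proof.** After shortening the half-line, elimination gives a basis $\varphi_l(S)=S^{\mu_l}(1+o(1))$ with distinct exponents $\mu_l$. The functions $\theta\mapsto S^{-\mu_l}\varphi_l(\theta S)$ converge with all derivatives to $\theta^{\mu_l}$, locally uniformly on $(0,\infty)$. For $\varphi=\sum c_l\varphi_l$, the left side is therefore at most $C\sum|c_l|S^{\mu_l}$. The supremum is at least $c\sum|c_l|S^{\mu_l}$, because the powers $\theta^{\mu_l}$ are linearly independent on $[1/2,1]$. ∎

## 3. A FINITE-DIMENSIONAL COMPARISON PROBLEM

Call $(a_0,\dots,a_n)\in(\mathbb R^d)^{n+1}$ a *chain* with *head* $a_0$ if

$$Ga_0=0,\qquad Ga_j=Ea_{j-1}\quad(1\le j\le n),\qquad Ea_n=0.\tag{3.1}$$

Equivalently, $(sE-G)\sum a_js^j=0$. For $S>0$, call it an *$S$-chain* if in addition

$$a_0\pm S^{-j}a_j\in\mathcal K\qquad(1\le j\le n),\tag{3.2}$$

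that is, if $a_0\in\mathcal K$ and $a_j\in S^jI(a_0)$. The comparison problem is

$$(\mathrm C_S)\qquad\text{Minimize } e(a_0)=p(a_0)-\lambda_\infty\quad\text{subject to (3.1), (3.2), and }q(a_0)=1.$$

Its value $\sigma(S)$ is nonnegative and nonincreasing. It is attained when finite, since $|a_j|\le CS^jp(a_0)$. The norms are arbitrary in this section.

**Theorem 3.1 (Comparison).** *Assume (A1)–(A3), and let $c_0=2^{n+1}\sqrt d$.*

*(a) The integral of a positive loop on $[0,T]$ is the head of a $c_0T$-chain. Consequently $\delta(T)\ge\sigma(c_0T)$.*

*(b) $\sigma(S)=O(1/S)$, and there is $S_0$ such that*

$$\delta(T)\le\sigma(S)+Ce^{-cT/S}\qquad\text{for }S\ge S_0,\ T\ge CS.$$

**Proof.** (a) Let $a=\int w$. Positivity gives

$$\int\varphi w\in I(a)\qquad\text{for every real measurable }\varphi\text{ with }|\varphi|\le1.\tag{3.3}$$

Integration by parts shows that $Z(s)=\int_0^Te^{-st/T}w(t)\,dt$ solves $(sE/T-G)Z=0$. By (3.3), its $j$th coefficient lies in $I(a)/j!$. Give the span of $I(a)$ the Euclidean norm supplied by John's theorem. Then $\|Z\|\le2$.

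Lemma 2.2 with $r=0$ yields a solution $\sum_{j\le n}\tilde z_js^j$ with $\tilde z_0=a$ and $\tilde z_j\in c_0I(a)$. The vectors $a_j=T^j\tilde z_j$ form a $c_0T$-chain.

(b) By (A1), every $x_0$ can be written as $\sum_{j=1}^nA^{j-1}Bu_j$, with the $u_j$ linear in $x_0$. Setting $x_n=0$ and $x_{j-1}=Ax_j+Bu_j$ shows that every $a_0\in\ker G$ is the head of a chain depending linearly on $a_0$.

Choose $a^*,a^\circ\in\mathcal K\cap\ker G$ such that $q(a^*)=1$, $e(a^*)=0$, and $I(a^\circ)$ contains the unit ball. The chains with heads $a^*+ta^\circ$, $0\le t\le1$, have entries bounded by some $C_1\ge1$. For $S\ge C_1$, the chain with $t=C_1/S$ is thus an $S$-chain. Normalizing $q$ gives $\sigma(S)=O(1/S)$.

Now take $S\ge T_0$ large and an optimal chain for $(\mathrm C_S)$, so that $|a_j|\le CS^j$. There are constants $C_j'$ with $|\operatorname{sech}^{(j)}|\le C_j'\operatorname{sech}$. Fix $0<\varepsilon\le1$ with $\sum_{j=1}^nC_j'\varepsilon^j\le1$. Let $0\le\chi\le1$ be smooth, supported in $[-1/2,1/2]$, and equal to one on $[-1/4,1/4]$. For $T\ge S$, put

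$$\rho(t)=\chi(t/T)\operatorname{sech}(\varepsilon t/S),\qquad w=\sum_{j=0}^n\rho^{(j)}a_j.$$

By (3.1), $w$ is a loop on $[-T/2,T/2]$. Its integral is $a_0\int\rho$, and $\int\rho\ge cS$. For $|t|\le T/4$, we have $w-\rho a_0\in\rho I(a_0)$, so $w\in\mathcal K$. Elsewhere $|w|\le Ce^{-\varepsilon T/(4S)}$.

Apply Lemma 2.1 and divide by $\int\rho$. The resulting positive loop has integral

$$a_0+O\big((T/S)e^{-\varepsilon T/(4S)}\big).$$

When $T/S$ is large, normalizing $q$ and using (2.1) proves the bound. ∎

**Corollary 3.2.** *With the convention $\log0=-\infty$, the quotients $\log\delta(T)/\log T$ and $\log\sigma(T)/\log T$ have the same lower limit and the same upper limit as $T\to\infty$.*

**Proof.** Use (a), and use (b) with $S=T/\log^2T$. The error term then decays faster than every power of $T$. ∎

## 4. ASYMPTOTICS FOR SEMIALGEBRAIC NORMS

Suppose that all the norms are semialgebraic. This includes polyhedral norms, Euclidean norms, and $l_r$-norms with rational $r$. Then $\sigma$ is semialgebraic. By Theorem 3.1(b), either it vanishes for large $S$, or

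$$\sigma(S)\sim\sigma_0S^{-\kappa}\qquad\text{with }\sigma_0>0,\ \kappa\in\mathbb Q,\ \kappa\ge1.\tag{4.1}$$

**Theorem 4.1 (Dichotomy).** *Assume (A1)–(A3) and that the norms are semialgebraic.*

*(a) If $\sigma$ vanishes for large $S$, then $\delta(T)=O(e^{-cT})$.*

*(b) Otherwise, with $\kappa$ as in (4.1), the limit $\gamma=\lim_{T\to\infty}T^\kappa\delta(T)$ exists, and $0<\gamma<\infty$.*

Part (a) is Theorem 3.1(b) with $S$ fixed. We assume (4.1) for the rest of the section. Theorem 3.1 gives the order of $\delta$ only up to a logarithmic factor, and the next two lemmas remove that factor.

**Lemma 4.2.** *There is a smooth semialgebraic family of $S$-chains $(a_0(S),\dots,a_n(S))$, $S\ge S_1$, whose heads $a(S)=a_0(S)$ have the following properties.*

*(a) If $b$ is the head of an $S$-chain, $p(b)\le1$, and $e(b)\le S^{-\kappa}$, then $b\preceq(d+1)a(S)$.*

*(b) $p(a(S))\le1$, $e(a(S))\le S^{-\kappa}$, and $q(a(S))\ge c$.*

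*(c) $a_j^{(i)}(S)\in CS^{j-i}I(a(S))$ for $0\le i,j\le n$.*

*(d) For each $R\ge1$ and all sufficiently large $S$, we have $a(\theta S)\preceq C_Ra(S)$ for $1/R\le\theta\le R$.*

**Proof.** The heads $b$ described in (a) form a compact convex set $\mathcal C(S)\subset\mathcal K$. Its centroid $a$ satisfies $(d+1)a-b\in\mathcal K$ for all $b\in\mathcal C(S)$. Hence the $S$-chains whose head lies in $\mathcal C(S)$ and has property (a) form a semialgebraic family of nonempty sets. Take a semialgebraic selection. It is smooth for large $S$.

By (4.1), a fixed positive multiple of an optimal head for $(\mathrm C_S)$ belongs to $\mathcal C(S)$. Thus (a) gives $p(a(S))\ge c$. Since $\lambda_\infty q=p-e$ on $\ker G$, property (b) follows for large $S$.

If $S/2\le S'\le S$, then $2^{-\kappa}a(S')\in\mathcal C(S)$, so $a(S')\preceq Ca(S)$. Consequently

$$|\xi(a_j(S'))|\le CS^j\xi(a(S))\qquad\text{for all }\xi\in\mathcal K^*.$$

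Apply Lemma 2.3 to the span of the coordinates of the $a_j$. Its constants are independent of $\xi$, which gives (c) and (d). ∎

**Lemma 4.3.** *For large $T$, there is a positive loop $b_T$ on $[0,T]$ with*

$$p\Big(\int b_T\Big)\le C,\qquad q\Big(\int b_T\Big)\ge c,\qquad e\Big(\int b_T\Big)\le CT^{-\kappa}.$$

*For each $\eta\in(0,1/2)$ and all sufficiently large $T$, it satisfies $b_T(t)\succeq c_\eta T^{-1}a(T)$ on $[\eta T,(1-\eta)T]$.*

**Proof.** We let the scale of the chain shrink toward the ends of the interval. Fix an integer $\mu>\max(n,\kappa)$. On $[0,T]$ put

$$\zeta(t)=t(T-t)/T,\qquad\rho=(\zeta/T)^\mu,\qquad S(t)=S_1+\varepsilon\zeta(t),$$
$$w=\sum_{j=0}^nD^j\big[\rho\,a_j(S(\cdot))\big],$$

with $\varepsilon>0$ to be chosen. Extended by zero, the bracketed functions are of class $C^n$. By (3.1), $w$ is a loop, and $\int w=\int\rho\,a(S(t))\,dt$.

On $(0,T)$ we have $|D^i\zeta|\le\zeta^{1-i}$. Hence $|D^iS|\le S\zeta^{-i}$ and $|D^i\rho|\le C\rho\zeta^{-i}$ for $i\le n$. The chain rule, Leibniz's rule, and Lemma 4.2(c) give

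$$D^j[\rho\,a_j(S)]\in C_2\,\rho\,(S/\zeta)^jI(a(S)),\tag{4.2}$$

where $C_2$ depends on neither $\varepsilon$ nor $T$. Fix $\varepsilon$ so that $C_2\sum_{j=1}^n(2\varepsilon)^j\le1/2$.

Where $\varepsilon\zeta\ge S_1$, we have $S/\zeta\le2\varepsilon$, and so $w\succeq\frac12\rho\,a(S)$. Where $\varepsilon\zeta<S_1$, both $S$ and $\zeta$ are bounded, and (4.2) gives $|w|\le CT^{-\mu}$. Let $w'$ be the correction from Lemma 2.1, and set $b_T=(w+w')/T$. Then

$$\int b_T=\frac1T\int_0^T\rho\,a(S(t))\,dt+O(T^{-\mu}).$$

The three integral bounds follow from Lemma 4.2(b) and the inequality $\rho S^{-\kappa}\le(\varepsilon T)^{-\kappa}$. On $[\eta T,(1-\eta)T]$, both $\rho$ and $S(t)/T$ lie between positive constants depending on $\eta$. The last assertion therefore follows from Lemma 4.2(d). ∎

**Proof of Theorem 4.1(b).** By Theorem 3.1(a) and Lemma 4.3,

$$\gamma:=\liminf_{T\to\infty}T^\kappa\delta(T)\in(0,\infty).$$

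We take nearly optimal loops along a sequence realizing $\gamma$, pass to a rescaled limit, and transfer that limit to every large horizon.

*Step 1: Rescaling.* The dimension $\nu$ of $I(a(T))$ is constant for large $T$. By John's theorem and semialgebraic selection, there are injective linear maps $J_T:\mathbb R^\nu\to\mathbb R^d$, semialgebraic in $T$, such that

$$I(a(T))\subset J_T\mathbb B\subset\sqrt d\,I(a(T)),\tag{4.3}$$

where $\mathbb B$ is the Euclidean unit ball.

The forms $q\circ J_T$ and $T^\kappa e\circ J_T$ are bounded, by Lemma 4.2(b) and because $e\in\mathcal K^*$. Being semialgebraic in $T$, they converge to forms $q_*$ and $e_*$. Likewise, the functions

$$\Delta_T(\omega)=\operatorname{dist}(\omega,J_T^{-1}\mathcal K)$$

converge pointwise to a function $\Delta_*$. They are 1-Lipschitz, so the convergence is uniform on bounded sets.

Define the $\mathbb R[s]$-modules

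$$\mathcal M_T=\{Z\in\mathbb R^\nu[s]:(sE/T-G)J_TZ(s)=0\}.$$

Let $\mathcal M_*$ consist of the limits, as $T\to\infty$, of families $Z_T\in\mathcal M_T$ of bounded degree. It is a submodule of $\mathbb R^\nu[s]$. For each $r$, the orthogonal projector onto the elements of $\mathcal M_T$ of degree at most $r$ is bounded and semialgebraic in $T$, so it converges. It follows that a limit of elements of bounded degree taken merely along a *sequence* $T_k\to\infty$ also belongs to $\mathcal M_*$.

*Step 2: A limit profile.* Choose $T_k\to\infty$ and positive loops $w_k$ on $[0,T_k]$ whose integrals $m_k$ satisfy $q(m_k)=1$ and $T_k^\kappa e(m_k)\to\gamma$. Then $p(m_k)$ is bounded. Theorem 3.1(a) and Lemma 4.2(a),(d) give

$$m_k\preceq Ca(c_0T_k)\preceq C'a(T_k).\tag{4.4}$$

Fix $\eta>0$ and a smooth $\psi\ge0$, supported in $[0,\eta]$, with integral one. Define $\omega_k$ by

$$J_{T_k}\omega_k(\tau)=\int\psi(\tau-t/T_k)\,w_k(t)\,dt.$$

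By (3.3), (4.3), and (4.4), this is well defined, and $\omega_k$ and each of its derivatives are bounded uniformly in $k$. The function $\omega_k$ is supported in $[0,1+\eta]$ and satisfies

$$(DE/T_k-G)J_{T_k}\omega_k=0,\qquad\Delta_{T_k}(\omega_k(\tau))=0,\qquad J_{T_k}\int\omega_k=m_k.$$

A subsequence converges with all derivatives to a smooth $\omega$, supported in $[0,1+\eta]$, such that

$$\Delta_*(\omega(\tau))=0,\qquad q_*\Big(\int\omega\Big)=1,\qquad e_*\Big(\int\omega\Big)=\gamma.\tag{4.5}$$

*Step 3: Representation of the profile.* We claim that $\omega$ is a finite sum

$$\omega=\sum_lZ_l(D)\varphi_l,\tag{4.6}$$

where $Z_l\in\mathcal M_*$ and the $\varphi_l$ are smooth real functions supported in $[0,1+\eta]$.

Write $\hat\omega(s)=\int e^{-s\tau}\omega(\tau)\,d\tau$. Fix $s_0\in\mathbb C$ and $r\ge0$. By Cauchy's estimates, the Taylor coefficients of $\hat\omega_k(s_0+s)$ are bounded in $l_2$ uniformly in $k$. Apply Lemma 2.2 over $\mathbb C$ to this series, with

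$$E'=EJ_{T_k}/T_k,\qquad G'=(G-s_0E/T_k)J_{T_k}.$$

The resulting polynomials have bounded degrees and coefficients, so we may pass to a subsequential limit. After translating $s$ back, the last remark of Step 1 gives $\tilde Z\in\mathcal M_*+i\mathcal M_*$ and a polynomial $\pi$ such that

$$\pi(s_0)=1,\qquad\pi\hat\omega\equiv\tilde Z\pmod{(s-s_0)^{r+1}}.\tag{4.7}$$

By the Smith normal form, there are a real polynomial matrix $U$ with polynomial inverse and real polynomials $\beta_l$, possibly zero, such that

$$U\mathcal M_*=\beta_1\mathbb R[s]\times\dots\times\beta_\nu\mathbb R[s].$$

Let $\chi_l$ be the $l$th component of $U(D)\omega$. Since $s_0$ and $r$ in (4.7) are arbitrary, $\chi_l=0$ if $\beta_l=0$, and $\hat\chi_l/\beta_l$ is entire otherwise.

If a smooth $\chi$ is supported in $[0,1+\eta]$ and $\hat\chi(s_0)=0$, then $\int_0^\tau e^{s_0(\tau-t)}\chi(t)\,dt$ is supported in the same interval and has transform $\hat\chi(s)/(s-s_0)$. Dividing out the roots of $\beta_l$ one at a time and taking real parts, we obtain $\chi_l=\beta_l(D)\varphi_l$ with $\varphi_l$ as required. This proves (4.6), with $Z_l$ equal to $\beta_l$ times the $l$th column of $U^{-1}$.

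*Step 4: Transfer to all horizons.* Choose $Z_{l,T}\in\mathcal M_T$ of bounded degree with $Z_{l,T}\to Z_l$. Put

$$\omega_T=\sum_lZ_{l,T}(D)\varphi_l,\qquad w_T(t)=T^{-1}J_T\omega_T(t/T).$$

Then $w_T$ is a loop on $[0,(1+\eta)T]$, and $\omega_T\to\omega$ uniformly. By (4.5),

$$q\Big(\int w_T\Big)\to1,\qquad T^\kappa e\Big(\int w_T\Big)\to\gamma,\qquad\varepsilon_T:=\sup_\tau\Delta_T(\omega_T(\tau))\to0.$$

By (4.3), $w_T(t)\succeq-\sqrt d\,\varepsilon_TT^{-1}a(T)$.

Let $T'=(1+3\eta)T$. Lemmas 4.3 and 4.2(d) give $b_{T'}\succeq c_\eta T^{-1}a(T)$ on $[\eta T,(1+2\eta)T]$ for large $T$. For a suitable $C_\eta$, the function

$$w_T(\cdot-\eta T)+C_\eta\varepsilon_Tb_{T'}$$

is therefore a positive loop on $[0,T']$. By Lemma 4.3, the added term changes $q$ and $T^\kappa e$ of the integral by $o(1)$. Thus (2.1) yields

$$\limsup_{T\to\infty}T^\kappa\delta(T)\le(1+3\eta)^\kappa\gamma.$$

Letting $\eta\to0$ completes the proof. ∎

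## 5. PROBLEMS CONTAINING POLYHEDRAL NORMS

For polyhedral norms, the state dimension bounds the exponent, whatever the numbers of controls, constraints, and facets.

**Theorem 5.1 (Integer Exponents).** *If all the norms are polyhedral and Theorem 4.1(b) applies, then $\kappa\in\{1,\dots,n\}$. For every $n$, each of these values occurs.*

**Proof.** Write $\mathcal K=\{w:\xi_i(w)\ge0\text{ for all }i\}$ with finitely many linear forms $\xi_i$. With $\varepsilon=1/S$, problem $(\mathrm C_S)$ is a linear program with coefficients polynomial in $\varepsilon$. Its optimal set is compact, so it has an optimal vertex. Each of the finitely many bases is optimal on a semialgebraic set of $\varepsilon$. Hence one basis is optimal for all small $\varepsilon>0$, and Cramer's rule gives an optimal chain that is rational in $\varepsilon$. In particular, $\kappa$ is an integer.

Expand this chain in Laurent series, $a_j(\varepsilon)=\sum_k\varepsilon^ka_{j,k}$. For each $k$, the vectors $a_{0,k},\dots,a_{n,k}$ form a chain. The head $a_0(\varepsilon)$ is bounded, so it contains no negative powers. Let $o_i\in\{0,1,\dots,\infty\}$ be the order of $\xi_i(a_0(\varepsilon))$ at zero, and put

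$$W_\theta=\{w:\xi_i(w)=0\text{ whenever }o_i>\theta\}.$$

From $|\xi_i(a_j)|\le\varepsilon^{-j}\xi_i(a_0)$ we obtain $a_{j,k}\in W_{j+k}$.

Let $Y_\theta$ be the space of $x\in\mathbb R^n$ for which there are $v_j\in W_{\theta+j}$, $j\ge1$, with $Gv_1=x$ and $Gv_{j+1}=Ev_j$. Extending chains by zero shows that $Ea_{0,k}\in Y_k$. Since

$$Y_{-1}\subset Y_0\subset\dots\subset Y_n\subset\mathbb R^n,$$

there is $\theta\in\{0,\dots,n\}$ with $Y_{\theta-1}=Y_\theta$. Every $x\in Y_\theta$ is then of the form $Gv$ with $v\in W_\theta$ and $Ev\in Y_\theta$. Choose $v=\Gamma x$ linearly, and put $F=E\Gamma:Y_\theta\to Y_\theta$.

For a small fixed $\varepsilon>0$, let $\bar a=\sum_{k=0}^\theta\varepsilon^ka_{0,k}$. Then $\bar a\in W_\theta\cap\ker G$, $E\bar a\in Y_\theta$, and $q(\bar a)=1$. Moreover, $\xi_i(\bar a)>0$ whenever $o_i\le\theta$. The polynomial

$$\det(\mathrm{Id}-sF)\big[\bar a+s\Gamma(\mathrm{Id}-sF)^{-1}E\bar a\big]$$

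has degree at most $n$ and is annihilated by $sE-G$. Its coefficients form a chain in $W_\theta$ with head $\bar a$. Each $\xi_i$ either vanishes on this chain or is positive at its head, so it is an $S$-chain for large $S$.

By Farkas's lemma, $e=\sum c_i\xi_i$ with $c_i\ge0$, and hence $\kappa=\min\{o_i:c_i>0\}$. If $\kappa>n$, then $e$ vanishes on $W_\theta$. This would give $\sigma(S)=0$ for large $S$, contrary to (4.1). Thus $\kappa\le n$.

Conversely, fix $1\le\kappa\le n$. Let $Dx_j=x_{j+1}$ for $j<\kappa$ and $Dx_\kappa=u_1$, and let each remaining state be the integral of its own control. Take

$$\Phi=\|x\|_\infty+\|u\|_1,\qquad\Psi=x_1,$$

with no constraints (1.3). Assumptions (A1)–(A3) hold and $\lambda_\infty=1$. We show that

$$\delta(T)\sim\gamma_\kappa T^{-\kappa},\qquad\gamma_\kappa=2^{2\kappa-1}\kappa!.$$

Let $\Theta$ be the Chebyshev polynomial of degree $\kappa$ for $[0,T]$ with leading coefficient $1/\kappa!$. Its maximum modulus there is $T^\kappa/\gamma_\kappa$. Since $\int x_1=(-1)^\kappa\int\Theta u_1$ and $\Phi-\Psi\ge|u_1|$, we have $\delta(T)\ge\gamma_\kappa T^{-\kappa}$.

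For the reverse bound, take the nonnegative B-spline of degree $\kappa-1$ whose knots are the $\kappa+1$ Chebyshev extremal points in $[0,1]$. Its $\kappa$th derivative consists of point masses of alternating sign at the knots. By the same integration by parts, the total mass of this derivative is $\gamma_\kappa$ times the integral of the spline.

Contract the spline slightly into $(0,1)$, mollify it, and add a small positive multiple of $\tau^\mu(1-\tau)^\mu$, where $\mu>\kappa$ is an integer. The resulting $\varphi$ has $\int|\varphi^{(\kappa)}|/\int\varphi$ arbitrarily close to $\gamma_\kappa$. Set $x_1(t)=\varphi(t/T)$, and keep the states beyond $x_\kappa$ at zero. Then $\|x\|_\infty=x_1$ except within a bounded distance of the ends, where $x=O(T^{-\mu})$. Hence $\limsup T^\kappa\delta(T)\le\gamma_\kappa$. ∎

## 6. PROBLEMS WITH A SINGLE STATE

Let $n=1$ and $Dx=u_1$, and suppose the functions $\Phi,\Psi,H_i$ are even in $u_1$. Then

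$$\sigma(S)=\min\{\Phi(z):z\in\mathcal Z,\ u_1=x/S,\ \Psi(z)\ge1\}-\lambda_\infty.\tag{6.1}$$

Indeed, in a chain whose head has state $x$, the head has $u_1=0$, while $a_1$ has state zero and $u_1=x$. Average $a_0+a_1/S$ with the reflection of $a_0-a_1/S$ in the coordinate $u_1$. This shows that $a_0$, with $u_1$ changed to $x/S$, lies in $\mathcal K$. Conversely, such a point gives an $S$-chain on taking all other coordinates of $a_1$ to be zero.

Our first application is to the class in [13, Section 7], where all norms are Euclidean.

**Theorem 6.1 (Rational Exponents).** *Every rational $\kappa\ge1$ is the exponent of a problem satisfying (A1)–(A3) with one state and only Euclidean norms.*

**Proof.** The example in Section 5 with $n=1$ gives $\kappa=1$. Let $\kappa=r/l$ with integers $r>l\ge1$. Use controls $u_1,y_0,\dots,y_r$, and take

$$\Phi=|x|+y_0+y_r,\qquad\Psi=x,$$

with the constraints

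$$x\le y_0,\qquad|u_1|\le y_l,\qquad\|(2y_j,\ y_{j-1}-y_{j+1})\|_2\le y_{j-1}+y_{j+1}\quad(0<j<r).$$

They force $y_j\ge0$ and $y_j^2\le y_{j-1}y_{j+1}$, and therefore $y_j\le y_0^{1-j/r}y_r^{j/r}$ for $0<j<r$. Thus (A3) holds and $\lambda_\infty=2$. For (A2), take $x=u_1=0$ and $y_j=2^{j^2}$.

In (6.1) we have $y_0\ge x\ge1$ and $y_l\ge1/S$, so $y_r\ge S^{-\kappa}y_0^{1-\kappa}$. For large $S$, the function $y_0+S^{-\kappa}y_0^{1-\kappa}$ increases on $[1,\infty)$. The minimum is therefore attained at $x=1$, $y_j=S^{-j/l}$, and $\sigma(S)=S^{-\kappa}$. Apply Theorem 4.1. ∎

For two further examples, take $\Phi=|x|+\|(u_1,u_2)\|$ and $\Psi=u_2$, with the single constraint $u_2\le x$. Suppose the norm is even in each coordinate and $\|(0,1)\|=1$. Assumptions (A1)–(A3) hold, $\lambda_\infty=2$, and (6.1) gives

$$\sigma(S)=\|(1/S,1)\|-1.$$

**Example 6.2 (An exponential gap).** For the $l_\infty$-norm, $\sigma(S)=0$ when $S\ge1$, so $\delta(T)=O(e^{-cT})$. The gap is nevertheless positive. Along a feasible pair, $\Phi-2\Psi\ge\max(0,|Dx|-|x|)$. Gronwall's inequality gives $|x|\le e^T\int(\Phi-2\Psi)$. Since $\Psi\le|x|$, it follows that $\delta(T)\ge e^{-T}/T$.

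**Example 6.3 (A norm with no exponent).** Let $s_k=2^{-k!}$ and

$$\|u\|=\sup_{k\ge1}\big[(s_k+s_{k+1})|u_1|+(1-s_ks_{k+1})|u_2|\big].$$

For $0<s\le s_1$, the function $\sigma(1/s)$ is the piecewise linear interpolant of $s^2$ at the points $s_k$. It equals $s_k^2$ at $s=s_k$, and $s_ks_{k+1}+2s_{k+1}^2$ at $s=2s_{k+1}$. By Corollary 3.2, $\log\delta(T)/\log T$ has lower limit $-2$ and upper limit $-1$. So the dichotomy of Theorem 4.1 fails for arbitrary norms.

## 7. CRITICAL HORIZONS

We return to the question in the Introduction. Let $f,-g,h_i$ now be continuously differentiable convex functions of $z$, as in the autonomous case of [13]. Suppose that $f(0)>0$, $g(0)>0$, and $h_i(0)\le0$. The *rest pair* $z\equiv0$ is then feasible and has ratio $\lambda_0=f(0)/g(0)$. Let $T^*$ be the supremum of the horizons on which it is optimal, with $\sup\emptyset=0$.

The *tangent problem* is obtained by replacing $f,g,h_i$ by their differentials at zero and deleting the constraints with $h_i(0)<0$. In this section, $\Phi,\Psi,H_i,\lambda(T)$, and $\lambda_\infty$ refer to the tangent problem. Adding a constant to $f$ changes $\lambda_0$ and leaves the tangent problem unchanged.

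**Theorem 7.1 (Critical Horizon).** *Suppose the tangent problem satisfies (A1)–(A3). For $T\ge T_0$, the rest pair is optimal if and only if $\lambda_0\le\lambda(T)$. Hence $T^*=\infty$ if and only if $\lambda_0\le\lambda_\infty$.*

*Suppose also that the norms are semialgebraic, and let $\lambda_0\downarrow\lambda_\infty$ with the tangent problem fixed. In case (b) of Theorem 4.1,*

$$T^*\sim\Big(\frac{\gamma}{\lambda_0-\lambda_\infty}\Big)^{1/\kappa}.$$

*In case (a), $T^*=O\big(\log(1/(\lambda_0-\lambda_\infty))\big)$.*

**Proof.** Since $\Phi\ge0$ on $\mathcal Z$, the inequality $\lambda_0\le\lambda(T)$ holds exactly when

$$\int_0^T(\Phi-\lambda_0\Psi)\,dt\ge0\tag{7.1}$$

for every pair satisfying the tangent constraints (1.1)–(1.3).

By convexity, every feasible pair of the original problem satisfies the tangent constraints. Its numerator minus $\lambda_0$ times its denominator is at least the integral in (7.1). Thus (7.1) implies that rest is optimal.

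Conversely, suppose a pair $z$ violates (7.1) and $T\ge T_0$. Add a small multiple of a sum of translates of $\tilde z$ covering $[0,T]$. By sublinearity, we may then assume that $\sup_tH_i(z(t))<0$, with (7.1) still violated. For small $\varepsilon>0$, the pair $\varepsilon z$ is feasible for the original problem and has positive denominator. Its numerator minus $\lambda_0$ times its denominator is

$$\varepsilon\int_0^T(\Phi(z)-\lambda_0\Psi(z))\,dt+o(\varepsilon)<0.$$

So rest is not optimal.

Theorem 3.1 gives $\lambda(T)\to\lambda_\infty$, which proves the criterion for $T^*=\infty$. The asymptotic statements follow by inverting the estimates of Theorem 4.1, using the monotonicity of $\lambda$. ∎

## 8. CONCLUDING REMARKS

Under (A1)–(A3) and for semialgebraic norms, the program $(\mathrm C_S)$ decides whether the optimal ratio converges exponentially or by a power law, and it gives the exponent in the second case. Its size does not grow with the horizon. For polyhedral norms, a gap that is $o(T^{-n})$ is automatically exponentially small.

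Two matters remain open here. The constant $\gamma$ has been shown to exist, but has been evaluated only for the family in Section 5. In the exponential case we have proved only a general upper bound, and we have not characterized the problems whose gap vanishes on a finite horizon.
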